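# ONE DIRAC FILTER FOR ALL SIMPLICIAL COMPLEXES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dirac convolutional networks use root-to-leaf normalization to place the spectrum of every Hodge Laplacian in $[0,1]$, so that one filter can be reused on different simplicial complexes. A common interval is not enough for this, because a filter of finite order cannot separate an eigenspace from eigenvalues that crowd around it. We determine when separation is possible. One polynomial filter can extract a given eigenspace on *all* finite simplicial complexes, with arbitrarily small mean squared error per simplex, if and only if the eigenvalue is $0$ or $1$. Nothing is assumed about size, degrees, dimension or spectral gap. In particular, one explicit filter approximates the Hodge decomposition on every complex. At order $R$ its error is $\Theta(\log\log R/\log R)$, which is optimal among non-expansive filters. We also find the sharp rates in every bounded dimension and at the eigenvalue $1$. As consequences, Lück's approximation theorem and the constant-query estimation of Betti numbers hold without degree bounds. The same method shows that in every complex of large minimum degree, the torsion-weighted number of spanning trees is the product of the degrees, up to an error of optimal order.

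## 1 INTRODUCTION

Topological deep learning studies signals on the edges, triangles and higher simplices of a simplicial complex (SC). Its basic tool is the Hodge decomposition of a signal into gradient, curl and harmonic parts, and its basic layer is a polynomial in the Hodge Laplacians. Polynomials that extract the three parts can be designed from spectral information about a given complex (Yang et al., 2022). A trained network, however, has fixed coefficients and must work on complexes it has not seen. Anonymous (2026) addresses this with *Dirac convolutional networks* (DCNs), built on the root-to-leaf (R2L) normalization of Viganò et al. (2026). Normalization puts every spectrum in $[0,1]$ and places the balanced eigenspace at frequency $1$. That paper argues that a fixed filter can therefore pass the same eigenspace on all complexes, and leaves tests on unseen complexes to future work.

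A polynomial that passes a frequency $\lambda$ also passes nearby frequencies. The question is therefore how many eigenvalues can lie close to $\lambda$ without being equal to it. At $\lambda=0$, Lück (1994) controls this number when degrees are bounded, and Lyons & Oveis Gharan (2018) control it for graphs. Neither result covers higher-order complexes with large and uneven degrees, which are the reason for normalizing. We settle the question for all finite SCs.

This paper makes four contributions:

- We prove that exactly two eigenspaces transfer across all SCs: the kernel and the balanced eigenspace (Theorem 3.2).
- We determine, up to constants, how many eigenvalues can approach $0$ and $1$, and give filters of optimal order (Theorems 4.1 and 4.2).
- We obtain one filter for the Hodge decomposition of every SC, also inside nonlinear networks, and a Lück approximation theorem for arbitrary sequences of SCs (Corollaries 5.1 and 5.2).
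- We extend the spanning tree estimates of Alon (1990) and Kostochka (1995) from graphs to every dimension, with an optimal error term (Theorem 5.3).

## 2 BACKGROUND

**Simplicial complexes.** Complexes are finite and need not be pure or connected. We write $\mathcal X_k$ for the set of $k$-simplices of $\mathcal X$, $N_k=|\mathcal X_k|$, $\mathbf B_k$ for the boundary matrix and $\beta_k$ for the real Betti number. A *coface* of $\tau\in\mathcal X_k$ is a $(k+1)$-simplex containing $\tau$, and $\deg\tau$ is the number of cofaces. A *leaf* is a simplex without cofaces.

**Root-to-leaf normalization.** Let $m_\sigma$ count the paths from $\sigma$ to a leaf that add one vertex at each step, with $m_\sigma=1$ for a leaf. Put $\mathbf W_k=\operatorname{diag}(m_\sigma/(k+1)!)_{\sigma\in\mathcal X_k}$. Following Viganò et al. (2026), define

$$\widetilde{\mathbf B}_k=\mathbf W_{k-1}^{-1/2}\mathbf B_k\mathbf W_k^{1/2},\qquad \widetilde{\mathbf L}_{k,u}=\widetilde{\mathbf B}_{k+1}\widetilde{\mathbf B}_{k+1}^\top,\qquad \widetilde{\mathbf L}_{k,d}=\widetilde{\mathbf B}_k^\top\widetilde{\mathbf B}_k,$$

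and $\widetilde{\mathbf L}_k=\widetilde{\mathbf L}_{k,u}+\widetilde{\mathbf L}_{k,d}$, with $\widetilde{\mathbf L}_{0,d}=0$. These Laplacians have spectrum in $[0,1]$. The eigenspace of $\widetilde{\mathbf L}_{k,u}$ at $1$ is called *balanced*.

**Hodge decomposition.** The space $\mathbb R^{N_k}$ is the orthogonal sum of $\operatorname{im}\widetilde{\mathbf L}_{k,d}$, $\operatorname{im}\widetilde{\mathbf L}_{k,u}$ and $\ker\widetilde{\mathbf L}_k$. We denote the three projections by $\mathbf\Pi_{\rm grad}$, $\mathbf\Pi_{\rm curl}$ and $\mathbf\Pi_{\rm harm}$. The last has rank $\beta_k$.

**Dirac filters.** The normalized Dirac operator has the blocks $\widetilde{\mathbf B}_k$ and $\widetilde{\mathbf B}_k^\top$. A polynomial of degree $R$ in an up or down Laplacian is a Dirac convolution of degree $2R$ (Anonymous, 2026). We call it a filter of *order* $R$. Since $\widetilde{\mathbf L}_{k,d}$ and $\widetilde{\mathbf L}_{k-1,u}$ have the same nonzero spectrum, we state the main results for up Laplacians.

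Throughout, the rank $k\ge0$ is fixed and $N_k>0$. Eigenvalues are counted with multiplicity. Constants in $O(\cdot)$ and $\asymp$ may depend on $k$, and on a dimension bound $n$ when it is finite.

## 3 TRANSFERABLE DIRAC FILTERS

We first make precise what it means for one filter to perform the same task on all SCs. Proofs for this section are in Appendix B.

**Definition 3.1 (Transferable response).** *For a response $h:[0,1]\to\mathbb R$, a polynomial $p$ and $k<n\le\infty$, let*

$$\operatorname{err}_{k,n}(p,h)=\sup_{\dim\mathcal X\le n}\ \frac1{N_k}\big\|p(\widetilde{\mathbf L}_{k,u})-h(\widetilde{\mathbf L}_{k,u})\big\|_F^2 .$$

*The response $h$ transfers at rank $k$ if $\inf_p\operatorname{err}_{k,\infty}(p,h)=0$.*

The quantity under the supremum is the mean squared error per simplex on white noise. It bounds that error for every random input with $\mathbb E\,\mathbf x\mathbf x^\top\preceq\mathbf I$. Some averaging over signals is necessary, since long paths already rule out approximating the kernel projection in operator norm. There is no averaging over complexes.

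**Theorem 3.2 (Exactly two eigenspaces transfer).** *At every rank $k$:*

1. *Every bounded response that is continuous on the open interval $(0,1)$ transfers. In particular, $\mathbf 1_{\{0\}}$ and $\mathbf 1_{\{1\}}$ transfer.*
2. *If $\lambda\in(0,1)$ is an eigenvalue of $\widetilde{\mathbf L}_{k,u}$ on some complex, then $\mathbf 1_{\{\lambda\}}$ does not transfer.*

**Comparison to bounded degree.** For adjacency operators of bounded-degree graphs, the multiplicity of every eigenvalue passes to local limits (Abért et al., 2013). Theorem 3.2 shows that unbounded degrees single out the two ends of the normalized spectrum.

**Comparison to other normalizations.** Part 1 does not follow from boundedness of the spectrum. Take $k=0$, where a single edge forces $p(0)\approx1$ for any good approximation of $\mathbf 1_{\{0\}}$. If the Laplacian is divided by its largest eigenvalue, the star on $N$ vertices has the eigenvalue $1/N$ with multiplicity $N-2$. This forces $p(0)\approx0$. Degree normalization with arbitrary edge weights also fails: on the path with weights $1,t,1$, one of the four eigenvalues is positive and tends to $0$ with $t$. Our proof uses the fact that R2L weights count distinct paths.

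## 4 ASYMPTOTICS AT THE ENDS OF THE SPECTRUM

We now quantify Theorem 3.2. Proofs for this section are in Appendix C.

### 4.1 Sharp Eigenvalue Counts

For $\lambda\in\{0,1\}$, define

$$\omega^\lambda_{k,n}(\delta)=\sup_{\dim\mathcal X\le n}\ \frac1{N_k}\,\#\big\{\mu\in\operatorname{spec}\widetilde{\mathbf L}_{k,u}:\ 0<|\mu-\lambda|\le\delta\big\}.$$

**Theorem 4.1 (Eigenvalues near $0$ and $1$).** *Let $k<n\le\infty$. As $\delta\to0$,*

$$\omega^0_{k,n}(\delta)\asymp\begin{cases}\delta^{1/(n+2)}&\text{if } k=0,\ n<\infty,\\[2pt] 1/\log(1/\delta)&\text{if } k\ge1,\ n<\infty,\\[2pt] \log\log(1/\delta)/\log(1/\delta)&\text{if } n=\infty,\end{cases}\qquad\quad \omega^1_{k,n}(\delta)\asymp\delta^{\frac{k+1}{2k+3}}.$$

*The upper bounds remain true if $N_k$ is replaced by the number of $k$-simplices that have a coface.*

**Why degrees do not matter.** Lück's argument uses that the nonzero eigenvalues of an integer Gram matrix have product at least $1$. Normalization divides by weights that may be arbitrarily large, so this bound is lost. However, many distinct paths cannot all stay within a few vertices. A simplex with large $m_\tau$ must therefore spread part of its weight thinly over many cofaces. We show that, outside a subspace of small dimension, this prevents low-frequency signals from concentrating on such simplices. Integrality handles the rest.

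### 4.2 Optimal Filters

Let $V_R$ be the Chebyshev polynomial of the third kind, and set

$$p_R(x)=\frac{(-1)^R}{2R+1}V_R(2x-1),\qquad\text{so that}\qquad p_R(\sin^2\theta)=\frac{\sin((2R+1)\theta)}{(2R+1)\sin\theta}.\tag{1}$$

Call a filter $p$ *non-expansive* if $|p|\le1$ on $[0,1]$.

**Theorem 4.2 (Optimal transfer error).** *Let $\lambda\in\{0,1\}$ and $k<n\le\infty$. As $R\to\infty$, the infimum of $\operatorname{err}_{k,n}(p,\mathbf 1_{\{\lambda\}})$ over non-expansive filters of order at most $R$ is $\asymp\omega^\lambda_{k,n}(R^{-2})$. This rate is attained by $p_R(x)$ for $\lambda=0$ and by $p_R(1-x)$ for $\lambda=1$.*

Table 1 restates the theorem in terms of the required order.

Table 1: Order of a non-expansive filter that is necessary and sufficient for error $\varepsilon$.

| Eigenspace | Complexes | Order |
|---|---|---|
| Balanced | all | $\Theta(\varepsilon^{-(2k+3)/(2k+2)})$ |
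| Kernel, $k=0$ | dimension $\le n$ | $\Theta(\varepsilon^{-(n+2)/2})$ |
| Kernel, $k\ge1$ | dimension $\le n$ | $\exp\Theta(\varepsilon^{-1})$ |
| Kernel, $k\ge0$ | all | $\exp\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$ |

## 5 TOPOLOGICAL CONSEQUENCES

Write $\varepsilon_R=\log\log R/\log R$ for $R\ge3$. Proofs for this section are in Appendix D.

### 5.1 Hodge Decomposition and Betti Numbers

**Corollary 5.1 (One filter for the Hodge decomposition).** *On every SC, the filters*

$$\mathbf I-p_R(\widetilde{\mathbf L}_{k,d}),\qquad \mathbf I-p_R(\widetilde{\mathbf L}_{k,u}),\qquad p_R(\widetilde{\mathbf L}_k)$$

*approximate $\mathbf\Pi_{\rm grad}$, $\mathbf\Pi_{\rm curl}$ and $\mathbf\Pi_{\rm harm}$ with squared Frobenius error $O(\varepsilon_RN_k)$.*

*Moreover, fix a network $\mathbf X^{(t+1)}=\rho\big(\sum_a\mathbf\Pi_a\mathbf X^{(t)}\mathbf\Theta_{t,a}\big)$ of finite depth. Here $a$ runs over the three projections, $\rho$ is odd and Lipschitz, and $\mathbf X^{(0)}$ has independent standard Gaussian entries. Replacing the projections by these filters gives expected squared output error at most $C\varepsilon_RN_k$, where $C$ depends only on $k$, $\rho$ and the weights.*

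**Corollary 5.2 (Lück approximation without degree bounds).** *On every SC,*

$$0\le\operatorname{Tr}p_R(\widetilde{\mathbf L}_k)^2-\beta_k\le O(\varepsilon_RN_k).$$

*Consequently:*

1. *If the eigenvalue distributions of $\widetilde{\mathbf L}_k$ along any sequence of SCs converge weakly to $\nu$, then $\beta_k/N_k\to\nu(\{0\})$.*
2. *Suppose an oracle samples a uniform $k$-simplex, and samples a uniform coface of a given simplex or reports that there is none. Then $\beta_k/N_k$ can be estimated to within $\varepsilon$, with probability at least $2/3$, using a number of queries that depends only on $k$ and $\varepsilon$.*

### 5.2 Simplicial Spanning Trees

A *spanning tree* is a set $T\subseteq\mathcal X_{k+1}$ that indexes a column basis of $\mathbf B_{k+1}$. Let $\mathcal X_T$ be the $k$-skeleton together with $T$. Following Kalai (1983), trees are counted with torsion weights:

$$\kappa(\mathcal X)=\sum_T|\operatorname{Tor}H_k(\mathcal X_T;\mathbb Z)|^2 .$$

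For a connected graph and $k=0$, this is the usual number of spanning trees.

**Theorem 5.3 (Degrees determine the tree count).** *There is $C=C(k)$ such that, whenever all $k$-simplices of $\mathcal X$ have degree at least $d\ge2$,*

$$d^{-CN_k/d}\prod_{\tau\in\mathcal X_k}\deg\tau\ \le\ \kappa(\mathcal X)\ \le\ \prod_{\tau\in\mathcal X_k}\deg\tau .$$

No expansion, regularity or vanishing of homology is assumed. The error is optimal up to $C$. On the complete complex with $v$ vertices, Kalai's formula $\kappa=v^{\binom{v-2}{k+1}}$ gives $\kappa/\prod\deg\tau=d^{-(2k+2+o(1))N_k/d}$.

## 6 RELATED WORK

**Filter transferability.** Results such as those of Levie et al. (2021) compare a filter on graphs that discretize a common space. We assume no common space, and ask whether a fixed filter computes a prescribed projection. Polynomial extraction of Hodge components on a given complex is studied by Yang et al. (2022). Polynomial surrogates for Betti numbers appear in Kanno & Shimada (2026).

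**Approximation of Betti numbers.** The integrality argument is due to Lück (1994). Elek (2010) estimates Betti numbers with constantly many queries in bounded degree. Kanazawa (2022) treats sequences of random complexes with a locally finite limit. Apers et al. (2023) estimate normalized Betti numbers by sampling signed walks, as we do, but their running time depends on a promised spectral gap.

**Small eigenvalues.** For graphs, the exponent $1/3$ at the eigenvalue $0$ is due to Lyons & Oveis Gharan (2018). Our Lemma C.4 adapts the Faber–Krahn method for heat kernels (Goel et al., 2006). The Frobenius estimate in Lemma C.2 is related to rank bounds for design matrices (Barak et al., 2011). Telescopes of degree-two maps are a known source of large torsion and small spectral gaps (Newman, 2019; Black et al., 2023), and we use them for one lower bound.

**Spanning trees.** Alon (1990) treated regular graphs. Kostochka (1995) proved the graph case of Theorem 5.3 with error factor $d^{-O(N_0\log d/d)}$. Higher-dimensional matrix-tree theorems are due to Kalai (1983), Duval et al. (2009) and Lyons (2009). Rosenthal & Tenenbaum (2023) obtain asymptotics for random Steiner complexes. Our random choice of determining coordinates follows an idea of Katz & Trevisan (2000).

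## 7 CONCLUSION

Under R2L normalization, the kernel and the balanced eigenspace can each be extracted by one filter on all finite SCs, and no other eigenspace can. The estimates behind this also remove degree bounds from the approximation of Betti numbers and give the asymptotic number of simplicial spanning trees in large degree.

**Limitations and future work.** Errors are measured per simplex, so our results do not detect a bounded number of holes in a large complex. The lower bounds in Theorem 4.2 concern non-expansive polynomial filters. We do not know whether nonlinear architectures can approximate the Hodge decomposition on all SCs with depth polynomial in $1/\varepsilon$.

## REFERENCES

M. Abért, A. Thom, and B. Virág. Benjamini–Schramm convergence and pointwise convergence of the spectral measure. Preprint, 2013.

N. Alon. The number of spanning trees in regular graphs. *Random Structures & Algorithms*, 1, 1990.

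Anonymous. Dirac convolutional neural networks for simplicial complexes. Submitted to ICLR 2027, 2026.

S. Apers, S. Gribling, S. Sen, and D. Szabó. A (simple) classical algorithm for estimating Betti numbers. *Quantum*, 7, 2023.

B. Barak, Z. Dvir, A. Wigderson, and A. Yehudayoff. Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. In *STOC*, 2011.

M. Black, W. Maxwell, and A. Nayyeri. An incremental span-program-based algorithm and the fine print of quantum topological data analysis. Preprint, 2023.

A. Duval, C. Klivans, and J. Martin. Simplicial matrix-tree theorems. *Transactions of the AMS*, 361, 2009.

G. Elek. Betti numbers are testable. In *Fete of Combinatorics and Computer Science*. Springer, 2010.

S. Goel, R. Montenegro, and P. Tetali. Mixing time bounds via the spectral profile. *Electronic Journal of Probability*, 11, 2006.

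G. Kalai. Enumeration of $\mathbb Q$-acyclic simplicial complexes. *Israel Journal of Mathematics*, 45, 1983.

S. Kanazawa. Law of large numbers for Betti numbers of homogeneous and spatially independent random simplicial complexes. *Random Structures & Algorithms*, 60, 2022.

S. Kanno and Y. Shimada. Hodge spectral surrogates for topology-constrained optimization. arXiv:2606.25194, 2026.

J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. In *STOC*, 2000.

A. Kostochka. The number of spanning trees in graphs with a given degree sequence. *Random Structures & Algorithms*, 6, 1995.

R. Levie, W. Huang, L. Bucci, M. Bronstein, and G. Kutyniok. Transferability of spectral graph convolutional neural networks. *JMLR*, 22, 2021.

W. Lück. Approximating $L^2$-invariants by their finite-dimensional analogues. *Geometric and Functional Analysis*, 4, 1994.

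R. Lyons. Random complexes and $\ell^2$-Betti numbers. *Journal of Topology and Analysis*, 1, 2009.

R. Lyons and S. Oveis Gharan. Sharp bounds on random walk eigenvalues via spectral embedding. *IMRN*, 2018.

A. Newman. Small simplicial complexes with prescribed torsion in homology. *Discrete & Computational Geometry*, 62, 2019.

R. Rosenthal and L. Tenenbaum. Simplicial spanning trees in random Steiner complexes. *Combinatorica*, 43, 2023.

F. Viganò, T. Birdal, M. Schaub, and M. Barahona. Root-to-leaf path random walks, normalized Hodge Laplacians, and Cheeger inequalities on simplicial complexes. arXiv:2604.27241, 2026.

M. Yang, E. Isufi, M. Schaub, and G. Leus. Simplicial convolutional filters. *IEEE Transactions on Signal Processing*, 70, 2022.

## A FURTHER DETAILS ON ROOT-TO-LEAF OPERATORS

**Quadratic forms.** Put $r=k+2$. Leaves of dimension $k$ give zero rows and columns of $\widetilde{\mathbf L}_{k,u}$. We discard them, and let $N$ be the number of remaining $k$-simplices. For these, $m_\tau=\sum_\sigma m_\sigma$, summed over the cofaces of $\tau$. Write $\mathbf A=\mathbf B_{k+1}^\top$, $\mathbf L=\mathbf A^\top\mathbf A$, and

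$$Q(f)=\sum_{\sigma\in\mathcal X_{k+1}}m_\sigma\,\mathbf Af(\sigma)^2,\qquad M(f)=\sum_\tau m_\tau f(\tau)^2,\qquad \|f\|^2=\sum_\tau f(\tau)^2 .$$

Under the substitution $x_\tau=\sqrt{m_\tau}f(\tau)$, the Rayleigh quotient of $\widetilde{\mathbf L}_{k,u}$ becomes $Q(f)/(rM(f))$. In particular, $\widetilde{\mathbf L}_{k,u}$ and $\mathbf L$ have the same nullity. Regard $f$ as an alternating function of ordered simplices. The eigenvalue equation is then

$$\sum_v\frac{m_{v\tau}}{m_\tau}\,\mathbf Af(v\tau)=r\lambda f(\tau),\tag{2}$$

where $v\tau$ runs over the cofaces of $\tau$, with $v$ placed first.

**Decomposition over leaves.** We have $m_\sigma=\sum_{F\supseteq\sigma}(|F|-|\sigma|)!$, summed over leaves $F$. Hence $Q=\sum_FQ_F$ and $M=\sum_FM_F$, summed over leaves with $|F|\ge r$, where

$$Q_F(f)=(|F|-r)!\sum_{\sigma\subseteq F}\mathbf Af(\sigma)^2,\qquad M_F(f)=(|F|-r+1)!\sum_{\tau\subset F}f(\tau)^2.\tag{3}$$

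**Packing copies of a complex.** Let $\mathcal Y$ be a complex and $q\ge|\mathcal Y_0|$ a prime. Identify $\mathcal Y_0$ with a subset of $\mathbb F_q$. Each polynomial $P$ over $\mathbb F_q$ of degree at most $k$ gives a copy of $\mathcal Y$ through $v\mapsto(v,P(v))$. Let $\mathcal Y^{[q]}$ be the union of these $q^{k+1}$ copies. Any $k+1$ points with distinct first coordinates lie on the graph of exactly one such polynomial. The copies therefore share no $k$-simplex.

## B PROOFS FOR SECTION 3

*Proof of Theorem 3.2, part 1.* We use Theorem 4.1, whose proof is independent of this appendix. Let $h_\delta$ agree with $h$ on $\{0\}\cup[\delta,1-\delta]\cup\{1\}$ and interpolate linearly in between. It is continuous, so some polynomial $p$ is within $\delta$ of it on $[0,1]$. Then

$$\operatorname{err}_{k,\infty}(p,h)\le\delta^2+(2\|h\|_\infty+\delta)^2\big(\omega^0_{k,\infty}(\delta)+\omega^1_{k,\infty}(\delta)\big),$$

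which tends to $0$ with $\delta$. □

*Proof of Theorem 3.2, part 2.* Let $f\ne0$ solve (2) on $\mathcal X$, with $0<\lambda<1$. We build complexes on which a fixed fraction of the spectrum approaches $\lambda$ without being equal to it.

**Step 1: two cofaces that differ.** There are $\tau,v,v'$ with $\mathbf Af(v\tau)\ne\mathbf Af(v'\tau)$. Otherwise (2) gives $\mathbf Af(v\tau)=r\lambda f(\tau)$ for every coface of every $\tau$. Summing with incidence signs over the $r$ faces of a simplex $\sigma$ gives $r\,\mathbf Af(\sigma)=r\lambda\,\mathbf Af(\sigma)$. Since $\lambda\neq1$, we get $\mathbf Af=0$, which contradicts $\lambda\ne0$.

**Step 2: an eigenvector with a zero.** Let $\mathcal X'$ be generated by the $r$-subsets of $\mathcal X_0\times\mathcal X_0$ whose two projections $\sigma,\sigma'$ both lie in $\mathcal X_{k+1}$. Give such a simplex the weight $w=m_\sigma m_{\sigma'}$. Let $g$ be the difference of the pullbacks of $f$ under the two projections.

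A coface of a $k$-simplex of $\mathcal X'$ is a pair of cofaces in $\mathcal X$, with the product weight. Hence $g$ satisfies (2) with weights proportional to $w$. The diagonal simplex $\tau_0=(\tau,\tau)$ and its coface $\sigma_0=(v\tau,v'\tau)$ satisfy $g(\tau_0)=0$ and $\mathbf Ag(\sigma_0)\ne0$.

**Step 3: removing the weights.** Fix an integer $J>\max w$. Let $\mathcal Y$ be the complex on $\mathcal X'_0\times\mathbb Z_J$ generated by the simplices $\{(y,a_y):y\in\sigma\}$ with $\sigma\in\mathcal X'_{k+1}$ and

$$\sum_{y\in\sigma}a_y\in\{1,\dots,w_\sigma\}\pmod J .$$

We make one exception: for $\sigma=\sigma_0$, the sum runs only over $y\in\tau_0$. Let $Z$ be the set of lifts of $\tau_0$.

Each lift of a face of $\sigma$ has exactly $w_\sigma$ cofaces over $\sigma$, except that a member of $Z$ has $0$ or $J$ cofaces over $\sigma_0$. Pull $g$ back to $\mathcal Y$. Let $\mathbf L$ and $\mathbf K$ be the unnormalized up Laplacian and the degree matrix of $\mathcal Y$. Then $g$ vanishes on $Z$, while $(\mathbf L-r\lambda\mathbf K)g$ vanishes off $Z$. On $Z$, the latter vector has entries $\pm(c-w_{\sigma_0})\mathbf Ag(\sigma_0)$ with $c\in\{0,J\}$, so it is nonzero.

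**Step 4: moving the eigenvalue.** Let $\mathbf I_Z$ be the coordinate projection onto $Z$. For an integer $t\ge1$, put

$$\mathbf S_t=\tfrac1r(\mathbf K+t\mathbf I_Z)^{-1/2}(\mathbf L+t\mathbf I_Z)(\mathbf K+t\mathbf I_Z)^{-1/2}.$$

Its diagonal entries are $1/r$, and $\|(\mathbf S_t-1/r)\mathbf I_Z\|\le C_{\mathcal Y}t^{-1/2}$.

Let $\mathbf x=\mathbf K^{1/2}g$ and $\mathbf y=(\mathbf S_t-\lambda)\mathbf x$. By Step 3, $\mathbf y$ is nonzero and supported on $Z$, so $\mathbf y\perp\mathbf x$. Let $\mathbf x'$ be the component of $\mathbf x$ orthogonal to $\ker(\mathbf S_t-\lambda)$. Then $(\mathbf S_t-\lambda)\mathbf x'=\mathbf y$ and $\mathbf x'\perp\mathbf y$. Therefore

$$\|\mathbf y\|^2=\langle\mathbf x',(\mathbf S_t-\lambda)\mathbf y\rangle=\langle\mathbf x',(\mathbf S_t-1/r)\mathbf y\rangle\le C_{\mathcal Y}t^{-1/2}\|\mathbf x'\|\,\|\mathbf y\| .$$

Thus $\mathbf S_t$ has an eigenvalue $\mu_t$ with $0<|\mu_t-\lambda|\le C_{\mathcal Y}t^{-1/2}$.

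**Step 5: realizing $\mathbf S_t$.** Add $t$ new vertices to $\mathcal Y^{[q]}$, and cone every copy of every member of $Z$ to each of them. This creates at most $t(|\mathcal Y_0|q)^k$ new $k$-simplices. The principal submatrix of $\widetilde{\mathbf L}_{k,u}$ on the old $k$-simplices is a direct sum of $q^{k+1}$ copies of $\mathbf S_t$.

An eigenvector of this submatrix, extended by zero, is an eigenvector of the full matrix once it satisfies one linear condition per new simplex. So $\mu_t$ has multiplicity at least $q^{k+1}-t(|\mathcal Y_0|q)^k$. For large $q$, this is at least a fraction $1/(2|\mathcal Y_k|)$ of the spectrum.

Now suppose $\operatorname{err}_{k,\infty}(p,\mathbf 1_{\{\lambda\}})\le\varepsilon$. Then $p(\mu_t)^2\le2|\mathcal Y_k|\varepsilon$ for all $t$, and hence $p(\lambda)^2\le2|\mathcal Y_k|\varepsilon$. The complex $\mathcal X$ gives $(1-p(\lambda))^2\le|\mathcal X_k|\varepsilon$. Together these bound $\varepsilon$ away from $0$, independently of $p$. □

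## C PROOFS FOR SECTION 4

### C.1 Logarithmic Upper Bounds

The first lemma is Lück's argument, applied to a row basis so that no bound on the columns is needed.

**Lemma C.1.** *Let $\mathbf G$ be an integer matrix with $N$ columns whose rows have squared norm at most $b$. Then the eigenvalues of $\mathbf G^\top\mathbf G$ satisfy $\sum_{0<\mu<1}\log(1/\mu)\le bN$.*

*Proof.* Let $\mathbf G_0$ consist of a row basis. Then $\mathbf G_0^\top\mathbf G_0\preceq\mathbf G^\top\mathbf G$ and the kernels agree, so it suffices to treat $\mathbf G_0$. The positive eigenvalues of $\mathbf G_0^\top\mathbf G_0$ have product $\det(\mathbf G_0\mathbf G_0^\top)\ge1$ and sum at most $bN$. Hence $\sum_{0<\mu<1}\log(1/\mu)\le\sum_{\mu>1}\log\mu\le bN$. □

Call $\mathcal X$ *$(D,a,\eta)$-spread* if every $k$-simplex $\tau$ with $m_\tau>D$ has a set $\Sigma_\tau$ of cofaces such that

$$a_\tau:=\sum_{\sigma\in\Sigma_\tau}\frac{m_\sigma}{m_\tau}\ge a,\qquad \frac{m_\sigma}{m_\tau}\le\eta\,a_\tau^2\quad\text{for all }\sigma\in\Sigma_\tau .$$

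**Lemma C.2.** *If $\mathcal X$ is $(D,a,\eta)$-spread, then on a subspace of codimension at most $4r\eta N$,*

$$M(f)\le\frac{4r}aQ(f)+2D\|f\|^2.\tag{4}$$

*Proof.* Let $x_\tau=\sqrt{m_\tau}f(\tau)$. For $m_\tau>D$ and $\sigma\in\Sigma_\tau$, write $f(\tau)=\pm\mathbf Af(\sigma)+\sum_{\tau'}\pm f(\tau')$, where $\tau'$ runs over the other faces of $\sigma$. Multiply by $m_\sigma/(a_\tau\sqrt{m_\tau})$ and sum over $\Sigma_\tau$. This gives $x_\tau=y_\tau+(\mathbf Ex)_\tau$, where

$$y_\tau=\sum_{\sigma\in\Sigma_\tau}\pm\frac{m_\sigma\,\mathbf Af(\sigma)}{a_\tau\sqrt{m_\tau}},\qquad \mathbf E_{\tau\tau'}=\pm\frac{m_\sigma}{a_\tau\sqrt{m_\tau m_{\tau'}}}\quad\text{if }\sigma=\tau\cup\tau'\in\Sigma_\tau ,$$

and all other entries of $\mathbf E$ are zero.

By Cauchy–Schwarz, $y_\tau^2\le a_\tau^{-1}\sum_{\sigma\supset\tau}m_\sigma\mathbf Af(\sigma)^2$. So $\|y\|^2\le rQ(f)/a$. Also $\mathbf E_{\tau\tau'}^2\le\eta\,m_\sigma/m_{\tau'}$, so every column of $\mathbf E$ has squared norm at most $r\eta$. Hence at most $4r\eta N$ singular values of $\mathbf E$ exceed $1/2$. For $x$ orthogonal to the corresponding right singular vectors,

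$$M(f)\le D\|f\|^2+2\|y\|^2+2\|\mathbf Ex\|^2\le D\|f\|^2+\frac{2r}aQ(f)+\frac12M(f).$$

Rearranging gives (4). □

**Lemma C.3.** *Let $s\ge2$ be an integer.*

1. *Every SC is $\big(8s^{12s},\frac1{32s},\frac{1024}s\big)$-spread.*
2. *Every SC of dimension at most $n$ is $\big(2s^n,\frac1{2n},\frac{4n^2}s\big)$-spread.*

*Proof.* Choose uniformly one of the $m_\tau$ paths from $\tau$ to a leaf. Record it as the sequence $(v_1,\dots,v_\ell)$ of added vertices. The law of $v_1$ is $\pi(v)=m_{v\tau}/m_\tau$. Every reordering of such a sequence is again a path, so for every vertex set $U$,

$$\pi(U)=\mathbb E\big[\#\{i:v_i\in U\}/\ell\big].\tag{5}$$

For an integer $t$, let $U_t=\{v:\pi(v)>1/t\}$. This set has at most $t-1$ elements. So at most $t^j$ sequences of length at most $j$ stay inside it. We take $\Sigma_\tau=\{v\tau:v\notin U_t\}$ for a suitable $t$. Then $a_\tau=1-\pi(U_t)$, and $m_\sigma/m_\tau\le1/t$ on $\Sigma_\tau$.

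For part 2, take $t=s$. Since $\ell\le n$ and $m_\tau>2s^n$, at least half of the paths leave $U_s$. By (5), $a_\tau\ge1/(2n)$. Hence $1/s\le(4n^2/s)a_\tau^2$.

For part 1, the choice $t=s$ works if $\pi(U_s)\le1/2$. Otherwise (5) gives

$$\tfrac12<\pi(U_s)\le\mathbb P(\ell\le4s)+\tfrac14 .$$

In this case take $t=s^3$. At most $s^{12s}<m_\tau/8$ paths of length at most $4s$ stay inside $U_t$. So with probability at least $1/8$, the path has length at most $4s$ and leaves $U_t$. By (5), $a_\tau\ge1/(32s)$. Hence $1/t\le(1024/s)a_\tau^2$. □

*Proof of the logarithmic upper bounds in Theorem 4.1.* Suppose $\mathcal X$ is $(D,a,\eta)$-spread, $8r^2\delta\le a$ and $4rD\delta<1$. On the span of the eigenvectors with eigenvalue in $[0,\delta]$, we have $Q\le r\delta M$. Intersect this span with the subspace of Lemma C.2. There, (4) gives $M(f)\le4D\|f\|^2$. Since all $m_\sigma\ge1$,

$$\|\mathbf Af\|^2\le Q(f)\le4rD\delta\,\|f\|^2 .$$

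Apply the min–max principle to $\mathbf L$, subtract the common nullity, and use Lemma C.1 with $b=r$. This yields

$$\frac1N\#\{\mu\in\operatorname{spec}\widetilde{\mathbf L}_{k,u}:0<\mu\le\delta\}\le4r\eta+\frac r{\log(1/(4rD\delta))}.$$

In Lemma C.3, choose the largest $s$ with $D\le\delta^{-1/2}$. Part 1 gives $\eta=O(\log\log(1/\delta)/\log(1/\delta))$, and part 2 gives $\eta=O(\delta^{1/(2n)})$. In both cases the two conditions on $\delta$ hold when $\delta$ is small. □

### C.2 Polynomial Upper Bounds

**Lemma C.4.** *Consider a graph with $N$ vertices, none isolated, with edge weights $w_{xy}\ge1$ and signs $\epsilon_{xy}=\pm1$. Put $w_x=\sum_yw_{xy}$ and*

$$\mathcal Q(f)=\sum_{\{x,y\}}w_{xy}(f(x)-\epsilon_{xy}f(y))^2,\qquad\mathcal M(f)=\sum_xw_xf(x)^2 .$$

*Suppose that, for some $\gamma\ge1$ and all $f$,*

$$\mathcal M(f)\le C_0\big(\mathcal Q(f)+|\operatorname{supp}f|^\gamma\|f\|_\infty^2\big).\tag{6}$$

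*Then $\mathcal Q$ has at most $C(C_0,\gamma)\,N\delta^{1/(\gamma+1)}$ eigenvalues in $(0,\delta]$ relative to $\mathcal M$.*

*Proof.* We may assume the graph is connected. Put $\alpha=\gamma+1$. We first show that

$$\mathcal M(f)\le2C_0|\operatorname{supp}f|^\alpha\mathcal Q(f)\qquad\text{if $f$ has a zero or }\ker\mathcal Q=0.\tag{7}$$

If $f$ has a zero, follow a shortest path from a maximum of $|f|$ to the zero set. Cauchy–Schwarz gives $\|f\|_\infty^2\le|\operatorname{supp}f|\,\mathcal Q(f)$. If $\ker\mathcal Q=0$, a spanning tree and one further edge contain a closed walk of negative sign through the maximum, using each edge at most twice. This gives $\|f\|_\infty^2\le N\mathcal Q(f)$, which covers $f$ without zeros. In both cases (6) implies (7).

The kernel of $\mathcal Q$ has dimension at most one, and the functions vanishing at a fixed vertex form a hyperplane. By (7), every positive eigenvalue is therefore at least $1/(2C_0N^\alpha)$. So it suffices to bound the count by $C(1+N\delta^{1/\alpha})$.

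Let $\mathbf P_{xy}=\epsilon_{xy}w_{xy}/w_x$ and $\mathbf H_t=e^{-t(\mathbf I-\mathbf P)}$. The absolute row sums of $\mathbf H_t$ are at most $1$, and $w_x\mathbf H_t(x,y)$ is symmetric. Put $g_y=\mathbf H_t(\cdot,y)$, $b_y=\sum_x|g_y(x)|$ and $\phi(t)=\operatorname{Tr}\mathbf H_{2t}$. Then

$$\sum_yb_y\le N,\qquad\sum_xw_x|g_y(x)|\le w_y,\qquad\phi=\sum_y\frac{\mathcal M(g_y)}{w_y},\qquad-\phi'=2\sum_y\frac{\mathcal Q(g_y)}{w_y}.$$

For $0<s\le N$, set $g_y^*=\operatorname{sgn}(g_y)(|g_y|-b_y/s)_+$. Its support has fewer than $s$ points, so it has a zero. The truncation is odd and $1$-Lipschitz, so $\mathcal Q(g_y^*)\le\mathcal Q(g_y)$. Pointwise, $g_y^2\le(g_y^*)^2+2(b_y/s)|g_y|$. Applying (7) and summing over $y$ gives

$$\phi\le-C_0s^\alpha\phi'+2N/s .$$

While $\phi\ge4$, take $s=4N/\phi$ to obtain $(\phi^{-\alpha})'\ge\alpha/(2C_0(4N)^\alpha)$. Since $\phi$ is nonincreasing, $\phi(t)\le\max(4,CNt^{-1/\alpha})$. Finally, at most $e^2\phi(1/\delta)$ eigenvalues lie in $[0,\delta]$. □

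*Proof of the polynomial upper bounds in Theorem 4.1.*

**Case 1: $\lambda=0$, $k=0$, $n<\infty$.** Apply Lemma C.4 to $Q$ and $M$, and put $s=|\operatorname{supp}f|$. If a leaf $F$ contains a zero of $f$, then (3) gives $M_F\le nQ_F$. The other leaves lie inside the support. They contribute at most $\sum_F|F|!\,\|f\|_\infty^2\le(n+1)s^{n+1}\|f\|_\infty^2$ to $M$. So (6) holds with $\gamma=n+1$.

**Case 2: $\lambda=1$.** Write $[\tau:\sigma]$ for the incidence sign. Then

$$Q^+(f):=rM(f)-Q(f)=\sum_\sigma m_\sigma\sum_{\{\tau,\tau'\}}\big([\tau:\sigma]f(\tau)-[\tau':\sigma]f(\tau')\big)^2,$$

where the inner sum runs over pairs of faces of $\sigma$. This is a form as in Lemma C.4, with $\mathcal M=(r-1)M$. Its eigenvalues are $\frac r{r-1}(1-\mu)$ for $\mu\in\operatorname{spec}\widetilde{\mathbf L}_{k,u}$. Split $Q^+$ into the nonnegative forms $Q_F^+=rM_F-Q_F$, and put $s=|\operatorname{supp}f|$. There are three kinds of leaves.

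- Suppose $|F|=j>r$. The unnormalized up Laplacian of a full simplex on $j$ vertices has norm $j$. So $Q_F\le\frac j{j-r+1}M_F\le\frac{r+1}2M_F$, which gives $M_F\le2Q_F^+$.
- Suppose $|F|=r$ and $f$ vanishes on a face of $F$. Then $M_F\le Q_F^+$.
- The remaining leaves have all $r$ faces in the support. By the Kruskal–Katona theorem there are $O(s^{r/(r-1)})$ of them, and each has $M_F\le r\|f\|_\infty^2$.

So (6) holds with $\gamma=(k+2)/(k+1)$, for which $1/(\gamma+1)=(k+1)/(2k+3)$. □

### C.3 Lower Bounds

*Proof of the lower bounds in Theorem 4.1.* Each example has a large integer parameter $\ell$. Given $\delta$, take the least $\ell$ for which the stated eigenvalue bound is at most $\delta$.

**Case 1: $\lambda=0$, $n=\infty$.** Let $\mathcal Y$ be the full simplex on $\ell$ vertices, and let $q\in[\ell,2\ell]$ be prime. Add to $\mathcal Y^{[q]}$ all $(k+1)$-simplices whose vertices have distinct first coordinates. Then $N_k=\binom\ell{k+1}q^{k+1}$. Every $k$-simplex has $m_\tau\ge(\ell-k-1)!$ and at most $\ell q$ cofaces. The newly added simplices are leaves.

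The cochains that are closed on every copy of $\mathcal Y$ form a space of dimension $\binom{\ell-1}kq^{k+1}=(k+1)N_k/\ell$. On this space $Q(f)\le r\ell q\|f\|^2$, so the Rayleigh quotient is at most $2\ell^2/(\ell-k-1)!$.

The $(k+1)$-skeleton is that of a join of $\ell$ discrete sets, so its reduced $k$-th cohomology vanishes. The nullity is therefore at most $\binom\ell kq^k=O(N_k/\ell^2)$. For large $\ell$, at least $N_k/(2\ell)$ eigenvalues lie in $(0,\,2\ell^2/(\ell-k-1)!]$. The resulting choice of $\ell$ is $\asymp\log(1/\delta)/\log\log(1/\delta)$.

**Case 2: $\lambda=0$, $1\le k<n<\infty$.** Take simplicial maps of degrees $1$ and $2$ from one triangulated $k$-sphere to two copies of the boundary of a $(k+1)$-simplex. Glue their simplicial mapping cylinders along the common domain, and chain $\ell$ copies of the result.

This complex has $O(\ell)$ simplices. It contains cycles $z_0,\dots,z_\ell$, each with $r$ simplices, such that $z_i$ is homologous to $2z_{i+1}$ and $z_\ell$ generates $H_k\cong\mathbb Z$. Choose a real cocycle $f$ with $f(z_0)=1$, so that $f(z_\ell)=2^{-\ell}$.

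Now add the simplex bounded by $z_\ell$. Then $Q(f)=4^{-\ell}$. Every cocycle $g$ of the new complex has $g(z_0)=0$, so $M(f-g)\ge1/r$. Hence some positive eigenvalue is at most $4^{-\ell}$, while $N_k=O(\ell)$.

**Case 3: $\lambda=0$, $k=0$, $n<\infty$.** Join two complete $n$-complexes on $\ell$ vertices by a path with $\ell$ edges. Let $f$ equal $-1$ and $1$ on the two complexes and be linear along the path. Then $Q(f)=4/\ell$, and $M(f-c)=\Omega(\ell^{n+1})$ uniformly over constants $c$. Hence some positive eigenvalue is $O(\ell^{-n-2})$, while $N_0\le3\ell$.

**Case 4: $\lambda=1$.** Take two complete $r$-partite complexes with parts of size $\ell$. Take also a strip on vertices $v_1,\dots,v_J$, with $J=\ell^{k+1}$, whose top simplices are the sets of $r$ consecutive vertices. Colour $v_i$ by $i\bmod r$. Glue the first and last simplices of the strip to top simplices of the two complexes, respecting colours.

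Orient all simplices by colour. Then $[\tau:\sigma]$ depends only on $\tau$. After a change of signs, $Q^+$ is the Dirichlet form of a connected unsigned graph. Let $f$ equal $-1$ and $1$ on the two complexes and vary linearly along the strip. Then $Q^+(f)=O(1/J)$, and $M(f-c)=\Omega(\ell^{k+2})$ uniformly over constants $c$. Hence some eigenvalue satisfies $0<1-\mu=O(\ell^{-2k-3})$, while $N_k=O(\ell^{k+1})$. □

### C.4 Optimal Filters

*Proof of Theorem 4.2.* Write $\omega=\omega^\lambda_{k,n}$. By (1), $p_R(0)=1$ and $p_R(x)^2\le\min(1,1/(R^2x))$ on $[0,1]$. The error of the stated filter is therefore at most

$$\int_0^1\omega\big(1/(R^2t)\big)\,dt .$$

In the polynomial cases, the exponent in Theorem 4.1 is less than $1$, so the integral is $O(\omega(R^{-2}))$. In the logarithmic cases, it is at most $1/R+\omega(1/R)=O(\omega(R^{-2}))$.

Conversely, let $p$ be non-expansive of order at most $R$. A single $(k+1)$-simplex has both $0$ and $1$ as eigenvalues. So if $p(\lambda)<1/2$, the error is at least $1/(4r)$. Otherwise, Markov's inequality $\max_{[0,1]}|p'|\le2R^2$ gives $p\ge1/4$ within distance $1/(8R^2)$ of $\lambda$. The error is then at least $\omega(1/(8R^2))/16\asymp\omega(R^{-2})$. □

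## D PROOFS FOR SECTION 5

*Proof of Corollary 5.1.* The curl estimate is Theorem 4.2. At most $(k+1)N_k$ simplices of rank $k-1$ have a coface. So the last sentence of Theorem 4.1, at rank $k-1$, gives the gradient estimate in the same way. The positive spectrum of $\widetilde{\mathbf L}_k$ is the union of the two positive spectra, which gives the harmonic estimate.

Each $\mathbf X^{(t)}$ is an odd Lipschitz function of the input, with a Lipschitz constant $\Lambda$ independent of the complex. It therefore has mean zero. The Gaussian Poincaré inequality gives $\mathbb E\langle\mathbf y,\mathbf x\rangle^2\le\Lambda^2\|\mathbf y\|^2$ for each column $\mathbf x$ of $\mathbf X^{(t)}$ and each fixed vector $\mathbf y$. Thus $\mathbb E\|\mathbf E\mathbf X^{(t)}\|_F^2\le C\|\mathbf E\|_F^2$ for every fixed matrix $\mathbf E$.

Take $\mathbf E$ to be the difference between a projection and its filter. Each modified layer, applied to $\mathbf X^{(t)}$, then makes an expected squared error of at most $C\varepsilon_RN_k$. The filters have norm at most $2$, so the modified layers are uniformly Lipschitz. Induction on $t$ completes the proof. □

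*Proof of Corollary 5.2.* The difference $\operatorname{Tr}p_R(\widetilde{\mathbf L}_k)^2-\beta_k$ equals $\|p_R(\widetilde{\mathbf L}_k)-\mathbf\Pi_{\rm harm}\|_F^2$. For part 1, pass to the limit with $R$ fixed. Then let $R\to\infty$, using $\int p_R^2\,d\nu\to\nu(\{0\})$.

For part 2, use $\beta_k=\dim\ker\mathbf B_{k+1}^\top+\dim\ker\mathbf B_k-N_k$. Normalize the up Laplacian on the $(k+1)$-skeleton. It is then similar to the signed transition matrix of the following step: choose a uniform coface, choose a uniform face of it, and multiply the two incidence signs. The walk is killed at a leaf. Likewise, the down Laplacian normalized on the $k$-skeleton corresponds to choosing a face and then a coface.

In both cases, the $j$-th normalized moment is the expectation of a variable in $\{0,\pm1\}$. This variable is the sign of a $j$-step walk from a uniform simplex if the walk returns, and $0$ otherwise. Choose $R=R(k,\varepsilon)$ so that the traces of $p_R^2$ give both nullities to within $\varepsilon N_k/4$. These traces are fixed linear combinations of moments of order at most $2R$. By Chebyshev's inequality, a number of walks depending only on $k$ and $\varepsilon$ suffices. □

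*Proof of Theorem 5.3.* Pass to the $(k+1)$-skeleton, so that $m_\sigma=1$, $m_\tau=\deg\tau$ and $N=N_k$. Put $\mathbf K=\operatorname{diag}(\deg\tau)$ and $\Xi=N\log d/d$. We will use that, for each fixed $C\ge e$,

$$(CN/i)^i\le e^{O(\Xi)}\qquad\text{for }1\le i\le\min(N,4rN/d).\tag{8}$$

**Step 1: the matrix-tree identity and the upper bound.** For a spanning tree $T$, let $\mathbf A_T$ consist of the corresponding rows of $\mathbf A$. The order of $\operatorname{Tor}H_k(\mathcal X_T;\mathbb Z)$ is the index of the row lattice of $\mathbf A_T$ in $\mathbb Z^N\cap\operatorname{im}\mathbf A^\top$. Equivalently, it is the greatest common divisor of the maximal minors of $\mathbf A_T$.

Fix a column basis $I$ of $\mathbf A$. Each minor $\det\mathbf A_{T,I}$ is a nonzero multiple of that order. The Cauchy–Binet formula and Hadamard's inequality give $\kappa\le\det\mathbf L_{I,I}\le\det\mathbf K$.

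Let $\det'$ denote the product of the positive eigenvalues, and let $\operatorname{vol}$ denote the covolume of a lattice in its span. A primitive sublattice of $\mathbb Z^N$ and its orthogonal lattice have equal covolume. Hence

$${\det}'\mathbf L=\sum_T\det(\mathbf A_T\mathbf A_T^\top)=\kappa\cdot\operatorname{vol}(\mathbb Z^N\cap\ker\mathbf A)^2.\tag{9}$$

**Step 2: a regularized determinant.** The matrix $\mathbf S=\mathbf K^{-1/2}\mathbf L\mathbf K^{-1/2}$ has unit diagonal, and $\|\mathbf S-\mathbf I\|_F^2\le rN/d$. So the number $j$ of its eigenvalues in $[0,1/2]$ is at most $4rN/d$. The other eigenvalues satisfy $\log\mu\ge(\mu-1)-(\mu-1)^2$. Their values of $\mu-1$ have nonnegative sum, because $\operatorname{Tr}\mathbf S=N$. Their product is therefore at least $e^{-rN/d}$.

Taking all cofaces shows that the complex is $(D,1,1/D)$-spread for every $D$. For $1\le i\le N$, apply Lemma C.2 with $D=5rN/i$. It gives $M(f)\le2D(Q(f)+\|f\|^2)$ on a subspace of codimension less than $i$. So the $i$-th smallest eigenvalue of $\mathbf S+\mathbf K^{-1}$ is at least $i/(10rN)$. Use this for $i\le j$, and use $\mathbf S+\mathbf K^{-1}\succeq\mathbf S$ for $i>j$. By (8),

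$$\frac{\det(\mathbf I+\mathbf L)}{\det\mathbf K}\ge\frac{j!}{(10rN)^j}\,e^{-rN/d}\ge e^{-O(\Xi)}.$$

Since $\mathbf K\succeq d\,\mathbf I$, all but at most $j$ eigenvalues of $\mathbf L$ exceed $d/2\ge1$. Thus

$$\det(\mathbf I+\mathbf L)\le e^{2N/d}\,2^j\,\Gamma\,{\det}'\mathbf L,\qquad\Gamma:=\prod_{\mu\in\operatorname{spec}\mathbf L,\ 0<\mu<1}\mu^{-1}.$$

By (9), it remains to bound both $\Gamma$ and $\operatorname{vol}(\mathbb Z^N\cap\ker\mathbf A)$ by $e^{O(\Xi)}$.

**Step 3: eliminating most coordinates.** Mark each vertex independently with probability $\log d/d$. Let $Z$ consist of the $k$-simplices $\tau$ that contain a marked vertex or have no coface $v\tau$ with $v$ marked. Then $\mathbb E|Z|\le(k+1)\Xi+N/d$. Fix a marking with $|Z|=O(\Xi)$.

For each $\tau\notin Z$, choose a coface $\sigma_\tau=v\tau$ with $v$ marked. All its other faces lie in $Z$. So the map

$$f\mapsto\big(f|_Z,\ (\mathbf Af(\sigma_\tau))_{\tau\notin Z}\big)$$

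is unimodular. Its inverse $\mathbf U$ has at most $r$ nonzero entries per row, each $\pm1$. Extend the independent rows $\sigma_\tau$ to a row basis $T$ of $\mathbf A$. Then

$$\mathbf A_T\mathbf U=\begin{pmatrix}\mathbf A_1&\mathbf A_2\\0&\mathbf I\end{pmatrix}.$$

Every row here has $\ell_1$-norm at most $r^2$, and $\mathbf A_1$ has $|Z|$ columns and independent rows. With $^+$ denoting the pseudoinverse, a right inverse of $\mathbf A_T$ is

$$\mathbf G=\mathbf U\begin{pmatrix}\mathbf A_1^+&0\\0&\mathbf I\end{pmatrix}\begin{pmatrix}\mathbf I&-\mathbf A_2\\0&\mathbf I\end{pmatrix}.$$

Let $\pi_i(\cdot)$ be the product of the $i$ largest singular values, with $\pi_0=1$. It is submultiplicative, and $\pi_i(\mathbf E)\le(\|\mathbf E\|_F^2/i)^{i/2}$. The two outer factors of $\mathbf G$ have squared Frobenius norm $O(N)$. By (8), they have $\pi_i\le e^{O(\Xi)}$ for $i\le j$. By Lemma C.1 applied to $\mathbf A_1$, the middle factor has $\pi_i\le e^{r^4|Z|/2}$.

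Let $i\le j$ be the number of eigenvalues of $\mathbf L$ in $(0,1)$. We have $\mathbf A_T^\top\mathbf A_T\preceq\mathbf L$ with equal kernels, and $\mathbf A_T^+$ is $\mathbf G$ followed by an orthogonal projection. Hence

$$\Gamma^{1/2}=\pi_i(\mathbf A^+)\le\pi_i(\mathbf A_T^+)\le\pi_i(\mathbf G)\le e^{O(\Xi)}.$$

Finally, $\mathbb Z^N\cap\ker\mathbf A=\mathbf U\big((\mathbb Z^Z\cap\ker\mathbf A_1)\oplus0\big)$, and this lattice has rank $z\le j$. Its covolume is at most

$$\pi_z(\mathbf U)\det(\mathbf A_1\mathbf A_1^\top)^{1/2}\le\pi_z(\mathbf U)\,r^{2|Z|}\le e^{O(\Xi)}.$$

Therefore $\kappa\ge e^{-O(\Xi)}\det\mathbf K$, which is the lower bound. □
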